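# Activized Learning with Margins: Dimension-Free Label Savings at Finite Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noise-free classification in which the target is the sign of a score from a class of finite fat-shattering dimension. One meta-algorithm turns any passive algorithm needing $m\ge1/\epsilon$ labels for error $\epsilon$ into an active algorithm needing $\mathbb E\min\{m,d(\rho)/\epsilon\}$ labels for error $O(\epsilon)$, up to a factor polylogarithmic in $m$. Here $\rho$ is the margin of a random example, and $d(\rho)$ bounds the fat-shattering dimension at a scale proportional to $\rho$. When $\rho>0$ almost surely, the same method is also an activizer in the asymptotic sense. For linear separators in infinite-dimensional Hilbert space, we determine the minimax label complexities under a given lower bound on the margin distribution, up to constant factors in the bounds and in $\epsilon$. Passive learning pays for an upper quantile of $1/\rho^2$, while active learning pays only for its truncated mean.

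## Introduction

Support vector machines, boosting and Winnow are useful in high dimension because their sample complexity is controlled by margins. A reduction from active to passive learning ought to keep this advantage. Hanneke [9, 10] showed that, for any VC class, every passive algorithm can be converted into an active one with asymptotically smaller label complexity on all nontrivial problems. That construction depends on the VC dimension, and its guarantee does not say when the savings begin. He left open whether an activizer can preserve the dimension independence of a margin-based learner, or the weak dimension dependence of a sparsity-based one, and how large the savings can be. In this paper we construct such an activizer, bound its savings at every finite sample size, and show that the bound is essentially optimal for linear scores.

We begin with the model. The *instance space* $\mathcal X$ has a countably generated $\sigma$-algebra, and $\mathcal F$ is a set of functions $\mathcal X\to[-1,1]$. As is customary, we assume that the sets and events defined from $\mathcal F$ below are measurable. A *problem* consists of a distribution $\mathcal D$ on $\mathcal X$ and a score $f^*\in\mathcal F$. The target is $h^*=\operatorname{sign}(f^*)$, and $er(h)=\mathbb P(h(X)\ne h^*(X))$ for $X\sim\mathcal D$. The *margin* is the random variable
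$$\rho=|f^*(X)|.$$

An active algorithm sees an i.i.d. sequence from $\mathcal D$ and may request the values of $h^*$ at up to $n$ of its terms. It never observes a margin. A passive algorithm receives the first $n$ terms with their labels. Either kind may be randomized.

**Definition 1.** *The* **label complexity** *$\Lambda(\epsilon)$ of an algorithm on a problem is the least integer such that, for every $n\ge\Lambda(\epsilon)$, its output with $n$ labels has expected error at most $\epsilon$.*

We write $\Lambda_p$ for the label complexity of a passive algorithm $\mathcal A_p$, and $\Lambda_a$ for that of the active algorithm which a meta-algorithm builds from it. The objective of [9] is the following.

**Definition 2.** *A meta-algorithm* **activizes** *$\mathcal A_p$ on a problem if two conditions hold as $\epsilon\downarrow0$. If $\Lambda_p$ is at most polylogarithmic in $1/\epsilon$, so is $\Lambda_a$. If $\Lambda_p$ is finite and grows faster than every polylogarithm, then $\Lambda_a(c\epsilon)=o(\Lambda_p(\epsilon))$ for some constant $c$.*

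Let $\mathrm{fat}(\gamma)$ be the largest $k$ for which there are $x_1,\dots,x_k$ and reals $r_1,\dots,r_k$ such that each $y\in\{\pm1\}^k$ has some $f\in\mathcal F$ with $y_i(f(x_i)-r_i)\ge\gamma$ for all $i$.

**Definition 3.** *We call $\mathcal F$ a* **score class** *if $\mathrm{fat}(\gamma)<\infty$ for all $\gamma>0$. For such a class we fix a nonincreasing function $d:(0,1]\to[1,\infty)$ with $d(\gamma)\ge\mathrm{fat}(\gamma/64)$ and $d(\gamma)\to\infty$ as $\gamma\downarrow0$, and we put $d(0)=\infty$.*

Two examples matter most.

- The *Euclidean class* consists of the scores $\langle w,x\rangle$ with $\|w\|_2,\|x\|_2\le1$, in a separable Hilbert space of dimension $p\le\infty$. It has $\mathrm{fat}(\gamma)\le1/\gamma^2$.
- The *sparse class* consists of the scores $\langle w,x\rangle$ on $\mathbb R^p$ with $\|w\|_1,\|x\|_\infty\le1$. It has $\mathrm{fat}(\gamma)\le2\ln(2p)/\gamma^2$.

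More generally, if all Rademacher averages on $t$ points are at most $\sqrt{\kappa/t}$, then $\mathrm{fat}(\gamma)\le\kappa/\gamma^2$. This covers convex hulls of VC classes and norm-bounded neural networks.

We prove three theorems, all for noise-free labels. Theorem 1 gives, for every score class, passive algorithm and problem with $1/\epsilon\le\Lambda_p(\epsilon)<\infty$,
$$\Lambda_a(c\epsilon)\le\operatorname{polylog}(\Lambda_p(\epsilon))\cdot\mathbb E\min\Big\{\Lambda_p(\epsilon),\frac{d(\rho)}\epsilon\Big\}.$$
The constants are absolute, and the comparison is with the actual label complexity of $\mathcal A_p$ on the problem. The bound gives a saving when $\epsilon\Lambda_p(\epsilon)$ is much larger than $d(\rho)$ for most examples. Theorem 2 shows that the same meta-algorithm meets Definition 2 whenever $\rho>0$ almost surely, even if the VC dimension is infinite. This meta-algorithm is not computationally efficient. Theorem 3 gives an efficient Perceptron for the two linear classes. In high dimension it is minimax optimal up to constants for the Euclidean class, and up to a factor $O(\ln p)$ for the sparse class.

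Several earlier results are closely related. Asymptotic improvements were established in [4, 9, 10], and the shattering technique was extended to partial concept classes in [11]. In the worst case, active learning gains essentially nothing on classes of infinite star number [12], and a hard margin does not remove this obstacle [3, 8]. Positive results for linear separators have therefore imposed further conditions on $\mathcal D$, such as uniformity, log-concavity or full support [3, 15, 17]. Our bounds involve $\mathcal D$ only through the distribution of the margin and through $\Lambda_p$.

The nearest precedent for Theorem 1 is the method of Urner, Wulff and Ben-David [16]. Under probabilistic Lipschitzness, a margin condition for Lipschitz scores, it saves labels for noise-robust passive algorithms, with exponents that depend on the dimension. Margin conditions also give savings when the score is a smooth regression function that can be estimated from noisy labels [14]. The nearest precedent for Theorem 3 is the selective-sampling Perceptron of [6], whose label count is expressed through the algorithm's own margins. Ours is bounded through the margins of the target.

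Throughout, $C$ denotes an absolute constant whose value may change. Examples called *fresh* come from an unused part of the sequence. For a binomial variable $W$ with mean $\mu$ and any $x\ge0$, we use the Chernoff bounds
$$\mathbb P(W>2\mu+x)\le e^{-x},\qquad\mathbb P(W<\mu/2-x)\le e^{-x}.\tag{1}$$

## A Margin-Based Activizer

Suppose a score $g$ has the correct sign on about $d(\gamma)/\epsilon$ random examples. Then it is wrong with confidence above $\gamma/2$ only with probability about $\epsilon$, however complicated the target may be near its boundary. This is useless if $g$ is rarely confident. So, among the consistent scores, we choose one with the fewest small margins. Since $f^*$ is a candidate, the region where $g$ lacks confidence has probability comparable to $\mathbb P(\rho<\gamma)$. We then repeat inside that region at a finer scale. Shrinking regions of low confidence appear in [3, 18]. The comparison with $f^*$ is what controls their size here without geometric assumptions.

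We next want to use the inferred labels in a sample for $\mathcal A_p$. About an $\epsilon$ fraction of them will be wrong, and an arbitrary passive algorithm may be ruined by one wrong label. We therefore run it on every nearby labeling, adapting the enumeration idea of [13]. Choosing among the resulting classifiers requires labels only in the remaining uncertain region.

Put $t(k,\delta)=\lceil C_0(k/\delta)\ln^2(k/\delta)\rceil$, where $C_0$ is the constant of Lemma 1 below.

> **Subroutine:** $Peel(\mathcal A_p,\epsilon,m)$, where $2\le1/\epsilon\le m$ are powers of two
>
> 0. Let $J=\log_2(\epsilon m)$, $\delta=\epsilon/(J+1)$ and $R_0=\mathcal X$.
> 1. For $j=0,\dots,J$:
>    - If $d(1)>2^j$, let $R_{j+1}=R_j$ and go to the next $j$.
>    - Let $\gamma_j=\inf\{\gamma:d(\gamma)\le2^j\}$. Take $t(2^j,\delta)$ fresh examples and request the labels of those in $R_j$.
>    - Among the $g\in\mathcal F$ with $yg(x)\ge0$ on all these labeled examples $(x,y)$, let $g_j$ minimize the number with $yg(x)<\gamma_j$.
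>    - Let $R_{j+1}=R_j\cap\{|g_j|\le\gamma_j/2\}$, and define $\bar h=\operatorname{sign}(g_j)$ on $R_j\setminus R_{j+1}$.
> 2. Let $R=R_{J+1}$. Take $m$ fresh examples, request the labels of those in $R$, and label the others by $\bar h$.
> 3. Let $w=\lceil2\epsilon m+\ln(1/\epsilon)\rceil$. Run $\mathcal A_p$, with common random bits, on every labeling that differs from this one in at most $w$ places. Let $\mathcal H$ be the set of outputs.
> 4. Take $v=\lceil(4/\epsilon)\ln(2(m+1)^w/\epsilon)\rceil$ fresh examples and request the labels of those in $R$. Let $\hat h\in\mathcal H$ make the fewest mistakes on these labels.
> 5. Return the classifier equal to $\hat h$ on $R$ and to $\bar h$ elsewhere.

The meta-algorithm tries all values of $\epsilon$ and $m$. Form a list of procedures $\mathcal B_1,\mathcal B_2,\dots$ as follows. The odd positions hold $Peel(\mathcal A_p,2^{-a},2^b)$ for $1\le a\le b$, in order of increasing $b$. Position $2\ell$ holds the procedure $Relabel_\ell$ of the next section, which plays no role in Theorem 1. A procedure about to exceed its budget returns a constant classifier.

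> **Meta-Algorithm 1:** $MarginActivizer(\mathcal A_p,n)$
>
> 0. For each $i\le n^{1/4}$, run $\mathcal B_i$ with budget $\lfloor n/(2i(i+1))\rfloor$ and call its output $h_i$.
> 1. For each pair $\{i,j\}$, examine $2^n$ fresh examples. If $h_i$ and $h_j$ disagree on at least $\lfloor\sqrt n\rfloor$ of them, request the labels of the first $\lfloor\sqrt n\rfloor$ such examples. Mark either classifier that errs on more than $2/3$ of these.
> 2. Return an unmarked classifier, or $h_1$ if there is none.

Steps 0 and 1 each use at most $n/2$ labels. Step 1 is a version of the subroutine $ActiveSelect$ of [9].

**Theorem 1.** *There are absolute constants $c,C$ such that the following holds for every score class, passive algorithm and problem. Let $\epsilon\in(0,1/2]$ and $1/\epsilon\le m<\infty$. If either $m\ge\Lambda_p(\epsilon)$ or $\mathbb P(d(\rho)>\epsilon m)\le\epsilon$, then Meta-Algorithm 1 satisfies*
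$$\Lambda_a(c\epsilon)\le C\ln^8(em)\;\mathbb E\min\Big\{m,\frac{d(\rho)}\epsilon\Big\}.$$

**Corollary 1.** *Suppose $\mathrm{fat}(\gamma)\le\kappa/\gamma^2$ with $\kappa\ge1$, and take $d(\gamma)=4096\kappa/\gamma^2$. Suppose $\mathbb P(\rho\le\gamma)\le(A\gamma)^\alpha$ for all $\gamma$, where $0<\alpha<2$. If $m=\max\{\Lambda_p(\epsilon),1/\epsilon\}$ is finite, then*
$$\Lambda_a(c\epsilon)\le\frac{C\ln^8(em)}{2-\alpha}\;m\Big(\frac{A^2\kappa}{\epsilon m}\Big)^{\alpha/2}.$$

This follows by integrating $\mathbb P(d(\rho)/\epsilon>u)\le(4096A^2\kappa/(\epsilon u))^{\alpha/2}$ over $0\le u\le m$. The dimension does not appear for the Euclidean class, and it enters only through $\ln p$ for the sparse class.

The case $\alpha=1$ is typical. For any $\mathcal D$ on the Euclidean unit ball and any unit vector $w$, the distribution function of $\langle w,X\rangle$ is differentiable at almost every $b\in[-1,1]$. At each such offset, the score $(\langle w,x\rangle-b)/2$ satisfies the hypothesis with $\alpha=1$ and some finite $A$. For these targets, every finite passive label complexity $\Lambda_p\ge1/\epsilon$ is reduced to $\tilde O(\sqrt{\Lambda_p/\epsilon})$.

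The proof of Theorem 1 uses the following covering bound ([1]; see [2, Theorem 12.8]). Suppose a class takes values in an interval of length $l\ge s$, and $k\ge1$ bounds its fat-shattering dimension at scale $s/4$. Then on any $t$ points it has a sup-norm $s$-cover of size at most
$$\exp\big(Ck\ln^2(etl/s)\big).\tag{2}$$
Our first lemma is a margin bound of the kind introduced in [5]. Write $Y=h^*(X)$, and write $\hat{\mathbb P}$ for empirical frequency.

**Lemma 1.** *Let $R\subseteq\mathcal X$, $\gamma>0$, $|a|\le\gamma$, $k\ge\max\{1,\mathrm{fat}(\gamma/32)\}$ and $0<\delta\le1/2$. If $C_0$ is a large enough absolute constant, then with probability at least $1-\delta$ over $t=t(k,\delta)$ examples, every $g\in\mathcal F$ satisfies*
$$\mathbb P(X\in R,\ Yg(X)\le a)\le4\,\hat{\mathbb P}(X\in R,\ Yg(X)\le a+\gamma/4)+\delta.$$

*Proof.* Suppose $g$ violates the inequality. The event on the left then has probability above $\delta\ge8/t$. By Chebyshev's inequality, with probability at least $1/2$ its frequency in an independent second sample of size $t$ is at least half its probability.

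Clip the functions of $\mathcal F$ to $[-2\gamma,2\gamma]$, which does not increase their fat-shattering dimension. By (2), the clipped class has a $\gamma/8$-cover on the $2t$ points of size $N\le\exp(Ck\ln^2(64et))$. If $\tilde g$ represents $g$, then on these points
$$\{Yg\le a\}\subseteq\{Y\tilde g\le a+\gamma/8\}\subseteq\{Yg\le a+\gamma/4\}.$$
Hence one of the $N$ sets $R\cap\{Y\tilde g\le a+\gamma/8\}$ has counts $W,W'$ in the two samples with $W'-2W>t\delta/2$.

Swap corresponding examples of the two samples independently at random. Since $(e^{1/3}+e^{-2/3})/2\le1$, each fixed set has $\mathbb Ee^{(W'-2W)/3}\le1$. The probability of a violation is therefore at most $2Ne^{-t\delta/6}$, which is at most $\delta$ for large $C_0$. ∎

**Lemma 2.** *Let $B=\mathbb E\min\{m,d(\rho)/\epsilon\}$ and $L=\ln(em)$. Suppose $m\ge\Lambda_p(\epsilon)$ or $\mathbb P(d(\rho)>\epsilon m)\le\epsilon$. With any budget of at least $CL^3(B+\epsilon m)$, the output of $Peel(\mathcal A_p,\epsilon,m)$ has expected error at most $21\epsilon$.*

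*Proof.* We analyze a run without a budget, and show that it stays within the stated budget on a good event. Put $\mu_j=\mathbb P(d(\rho)>2^j)$ and $\mu_{-1}=1$.

Consider a stage $j$ that is not skipped, and condition on the earlier stages. By definition, $\gamma_j>0$, $\mathrm{fat}(\gamma_j/32)\le2^j$ and $\mathbb P(\rho<\gamma_j)\le\mu_j$. The score $f^*$ is feasible in the choice of $g_j$. Except with probability $3\delta$, Lemma 1 holds for both $a=\pm\gamma_j/2$, and (1) gives $\hat{\mathbb P}(\rho<\gamma_j)\le2\mu_j+\delta$.

Taking $a=-\gamma_j/2$ and using the feasibility of $g_j$, we get
$$\mathbb P(X\in R_j\setminus R_{j+1},\ \bar h(X)\ne Y)\le\delta.\tag{3}$$
Taking $a=\gamma_j/2$ and using its optimality, we get
$$\mathcal D(R_{j+1})\le4\,\hat{\mathbb P}(\rho<\gamma_j)+\delta\le8\mu_j+5\epsilon.\tag{4}$$
The final bound in (4) also holds at a skipped stage, where $\mu_j=1$.

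By (1), except with a further probability $\delta$, stage $j$ requests at most $2t(2^j,\delta)\mathcal D(R_j)+\ln(1/\delta)$ labels. We have $t(2^j,\delta)\le CL^32^j/\epsilon$. Summing a geometric series inside the expectation gives
$$\sum_{j=0}^J2^j\mu_{j-1}\le4\,\mathbb E\min\{d(\rho),\epsilon m\}=4\epsilon B.$$
So Step 1 requests at most $CL^3(B+\epsilon m)$ labels.

Since $m\mu_J\le B$, inequality (4) gives $m\mathcal D(R)\le8B+5\epsilon m$. Also $v\le CmL^2$, because $\epsilon m\ge1$. Thus, except with probability $\epsilon$, Steps 2 and 4 together request at most $CL^2(B+\epsilon m)$ labels.

By (3), the mistakes of $\bar h$ outside $R$ have total probability at most $\epsilon$. Let $h_p$ be the output of $\mathcal A_p$ on the true labeling of the sample in Step 2. By (1), except with probability $\epsilon$, at most $w$ inferred labels are wrong, and then $h_p\in\mathcal H$. Now apply both parts of (1) to each of the at most $(m+1)^w$ members of $\mathcal H$. Except with probability $\epsilon$,
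$$\mathbb P(X\in R,\ \hat h(X)\ne Y)\le4\,er(h_p)+\epsilon.$$

The total failure probability is at most $4(J+1)\delta+3\epsilon=7\epsilon$. Outside the failure event, the budget is respected and the error is at most
$$\epsilon+\min\{4\,er(h_p)+\epsilon,\ 8\mu_J+5\epsilon\}.$$
The first hypothesis gives $\mathbb E\,er(h_p)\le\epsilon$, and the second gives $\mu_J\le\epsilon$. Either proves the lemma. ∎

**Lemma 3.** *The output of Meta-Algorithm 1 has expected error at most $3\min_{i\le n^{1/4}}\mathbb E\,er(h_i)+Ce^{-n^{1/3}}$.*

*Proof.* Condition on the $h_i$, let $h_b$ have the least error, and put $r=\lfloor\sqrt n\rfloor$. On its region of disagreement with any other candidate, $h_b$ errs with conditional probability at most $1/2$. By Hoeffding's inequality, a given comparison marks it with probability at most $e^{-r/18}$.

Suppose $er(h_j)>3\,er(h_b)+2^{-n/2}$. Then the two classifiers disagree with probability at least $2^{-n/2}$, and $h_j$ errs on at least $3/4$ of that region. It escapes marking with probability at most $e^{-r/72}+\exp(r-2^{n/2-1})$, where the second term accounts for finding too few examples. A union bound over the candidates completes the proof. ∎

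*Proof of Theorem 1.* Define $B$ and $L$ from $\epsilon,m$ as in Lemma 2. Let $\epsilon'\in[\epsilon,2\epsilon)$ be a power of two. Let $m'$ be the least power of two that is at least $1/\epsilon'$ and satisfies $m'\ge m$ or $\mathbb P(d(\rho)>\epsilon'm')\le\epsilon'$.

The pair $(\epsilon',m')$ satisfies the hypothesis of Lemma 2. Since $m'<2m$, we have $B':=\mathbb E\min\{m',d(\rho)/\epsilon'\}\le2B$. Moreover $\epsilon'm'\le2B'$. This is immediate if $m'=1/\epsilon'$. Otherwise, minimality gives $\mathbb P(d(\rho)>\epsilon'm'/2)>\epsilon'$, which implies it.

Hence $Peel(\mathcal A_p,\epsilon',m')$ has expected error at most $42\epsilon$ with any budget of at least $CL^3B$. Its position in the list is at most $CL^2$. For all $n\ge CL^8B$ it is run with a sufficient budget, and the last term in Lemma 3 is at most $\epsilon$. The theorem follows with $c=127$. ∎

## Strict Improvement with Infinite VC Dimension

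Theorem 1 gives no saving when $\Lambda_p$ is close to $1/\epsilon$. The next section shows that a uniform saving is impossible there. An asymptotic saving is still available.

**Theorem 2.** *For any score class, Meta-Algorithm 1 activizes every passive algorithm on every problem with $\mathbb P(\rho=0)=0$.*

A VC class is a score class with $\rho\equiv1$. On the spaces considered here, this therefore includes the main theorem of [9].

We use the method of [9, 10] for inferring labels from shatterable sets. The new difficulty is that labels do not identify $f^*$, so the version space need not shrink around it. We instead try a countable list of neighborhoods. For each one we test a bold inference rule against the labels, and if it passes we apply a more cautious rule.

Fix a countable set $\mathcal G$ of $[-1,1]$-valued functions that is $L_1(\mathcal D)$-dense among such functions for every $\mathcal D$. The rational simple functions over a countable generating algebra will do. Let $B(g,r)=\{f\in\mathcal F:\mathbb E|f(X)-g(X)|\le r\}$, and let $\hat B(g,r)$ be its empirical version on $n$ fresh unlabeled examples.

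A *recipe* for the label $y$ is a tuple $e=(\gamma,k,\eta,g,r)$, with $\gamma,\eta,r$ positive rationals, $k\ge0$ an integer, and $g\in\mathcal G$. Given $y$ and $\gamma$, say that $V\subseteq\mathcal F$ *shatters* $(x_1,\dots,x_k)$ if, for every $I\subseteq\{1,\dots,k\}$, some $f\in V$ has $yf(x_i)>\gamma$ for $i\in I$ and $yf(x_i)<0$ for $i\notin I$. For $k=0$ this means that $V$ is nonempty. Define
$$a(x;V)=\mathcal D^k\big(S:\{f\in V:yf(x)<0\}\text{ shatters }S\big),$$
and let $\hat a(x;V)$ be the corresponding frequency among $n$ fresh $k$-tuples. The bold and cautious regions are
$$Bold(e)=\{x:\hat a(x;\hat B(g,r))<3\eta\},\qquad Caut(e)=\{x:\hat a(x;\hat B(g,3r))<\eta\}.$$
Fix an enumeration of the pairs $(e_{+1},e_{-1})$ of recipes for the two labels.

> **Subroutine:** $Relabel_\ell(\mathcal A_p,n)$
>
> 0. Let $U$ consist of $2^\ell n$ fresh examples, and request the first $\lfloor n/2\rfloor$ labels.
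> 1. Among the first $n$ pairs of recipes, find the first that passes both tests below. If there is none, return a constant classifier.
>    - (i) For each $y$, no labeled example in $Bold(e_y)$ has label $-y$.
>    - (ii) At most $n/2$ examples of $U$ lie outside $Caut(e_{+1})\cup Caut(e_{-1})$.
> 2. Assign the label $y$ to the examples in $Caut(e_y)$, breaking ties arbitrarily, and request the other labels.
> 3. Return the output of $\mathcal A_p$ on the labeled sequence $U$.

**Lemma 4.** *Fix $\ell$ and a problem with $\mathbb P(\rho=0)=0$. With probability $1-e^{-\Omega(n)}$, $Relabel_\ell$ labels all of $U$ correctly.*

*Proof.* For any fixed finite set of recipes, two facts hold with probability $1-e^{-\Omega(n)}$. First, the empirical and true $L_1$ distances from $g$ differ by at most $r/2$, uniformly over $\mathcal F$. This is the usual symmetrization bound, since (2) also bounds the covering numbers of $\{|f-g|:f\in\mathcal F\}$. Second, by Hoeffding's inequality, both estimates $\hat a$ are within $\eta/2$ of the corresponding values $a$ at every point of $U$. We assume these facts for the finitely many recipes considered below.

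*Every recipe is either safe or rejected.* For a recipe $e$ for $y$, define the nonrandom set $I_e=\{x:a(x;B(g,2r))<2\eta\}$. We have $\hat B(g,r)\subseteq B(g,2r)\subseteq\hat B(g,3r)$, and $a(x;V)$ increases with $V$. So, on $U$,
$$Caut(e)\subseteq I_e\subseteq Bold(e).$$
If $\mathcal D(I_e\cap\{h^*=-y\})>0$, then $e$ fails test (i) with probability $1-e^{-\Omega(n)}$. Otherwise, almost surely all labels inferred by $e$ are correct. It thus suffices to find one fixed pair that passes both tests with probability $1-e^{-\Omega(n)}$, since only finitely many pairs precede it.

*Some pair passes.* Let $\beta=2^{-\ell}/12$, and choose a rational $\gamma>0$ with $\mathbb P(\rho\le\gamma)\le\beta$. Fix $y$. Let $\pi_k(r)$ be the probability that $B(f^*,r)$ shatters a random $k$-tuple, and let $\pi_k=\lim_{r\downarrow0}\pi_k(r)$. Then $\pi_0=1$, and $\pi_k=0$ for $k>\mathrm{fat}(\gamma/2)$. Let $k$ be the largest index with $\pi_k>0$. Let $T$ be the set of $k$-tuples shattered by every $B(f^*,r)$ with $r>0$, so that $\mathcal D^k(T)=\pi_k$.

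Choose a rational $\eta\in(0,\pi_k/4]$. Then choose a rational $r>0$ with
$$\pi_k(4r)-\pi_k\le\eta/4,\qquad\pi_{k+1}(4r)\le\beta\eta/4,$$
and a $g\in\mathcal G$ within distance $r/4$ of $f^*$. For the resulting recipe $e_y$,
$$B(f^*,r/4)\subseteq\hat B(g,r)\subseteq\hat B(g,3r)\subseteq B(f^*,4r).$$

For $S\in T$, each pattern on $S$ is realized by a sequence $f_i\in B(f^*,2^{-i})$, and such a sequence converges to $f^*$ almost everywhere. By Fubini's theorem, the following holds for almost every $x$ and almost every $S\in T$:

$(*)$ Each pattern on $S$ is realized by members of $B(f^*,r/4)$ whose values at $x$ are arbitrarily close to $f^*(x)$.

Almost every $x$ with label $-y$ has $yf^*(x)<0$. For such $x$, property $(*)$ gives $a(x;\hat B(g,r))\ge\pi_k\ge4\eta$. So no such point of $U$ lies in $Bold(e_y)$, and test (i) is passed.

Now let $x\in U$ have $yf^*(x)>\gamma$ and $x\notin Caut(e_y)$. Then $a(x;B(f^*,4r))\ge\eta/2$, and tuples outside $T$ contribute at most $\eta/4$ to this probability. For almost every contributing $S\in T$, property $(*)$ also supplies all patterns with $yf(x)>\gamma$. Hence $x$ lies in the nonrandom set
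$$E_y=\{x:\mathcal D^k(S:B(f^*,4r)\text{ shatters }(S,x))\ge\eta/4\}.$$
By Markov's inequality, $\mathcal D(E_y)\le\beta$.

All points of $U$ outside the two cautious regions therefore lie in $E_{+1}\cup E_{-1}\cup\{|f^*|\le\gamma\}$. The number of points of $U$ in this set is binomial with mean at most $n/4$. So test (ii) is passed with probability $1-e^{-\Omega(n)}$. ∎

*Proof of Theorem 2.* Given $K$, choose $\ell$ with $2^\ell/(4\ell(2\ell+1))>K$. For large $n$, the procedure $\mathcal B_{2\ell}$ gives $\mathcal A_p$ at least $Kn$ examples. By Lemma 4, they are all correctly labeled with probability $1-e^{-\Omega(n)}$. By Lemma 3, there is an $n_K$ independent of $\epsilon$ such that
$$\Lambda_a(4\epsilon)\le1+\max\{n_K,\ \Lambda_p(\epsilon)/K,\ \ln^3(C/\epsilon)\}.$$
Since $K$ is arbitrary, both conditions of Definition 2 follow. ∎

## The Size of the Gap

We now specialize to the two linear classes. Put $\kappa=1$ for the Euclidean class and $\kappa=e^2(1+\ln p)$ for the sparse class.

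Let $\rho_0$ be any random variable with values in $(0,1/16]$. A problem *has margins at least $\rho_0$* if $\mathbb P(\rho<\gamma)\le\mathbb P(\rho_0<\gamma)$ for all $\gamma$. Let $\Lambda_a^*$ and $\Lambda_p^*$ be the minimax active and passive label complexities over these problems. The algorithms may depend on $\epsilon$ and on the law of $\rho_0$. Define
$$\gamma_\epsilon=\sup\{\gamma:\mathbb P(\rho_0<\gamma)\le\epsilon\},\qquad Z(\gamma)=\mathbb E\min\{\gamma^{-2},\rho_0^{-2}\}.$$
Note that $\mathbb P(\rho_0<\gamma_\epsilon)\le\epsilon\le\mathbb P(\rho_0\le\gamma_\epsilon)$.

**Theorem 3.** *For both linear classes and every $\epsilon\in(0,1/2]$,*
$$\Lambda_p^*(5\epsilon)\le\frac{C\kappa}{\epsilon\gamma_\epsilon^2},\qquad\Lambda_a^*(67\epsilon)\le\frac{C\kappa Z(\gamma_\epsilon)}\epsilon.$$
*The active bound is attained with $O(\kappa/(\epsilon\gamma_\epsilon^2))$ unlabeled examples and at most one Perceptron update per example. If $p\ge1/(\epsilon\gamma_\epsilon^2)$, then also*
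$$\Lambda_p^*(\epsilon/17)\ge\frac1{C\epsilon\gamma_\epsilon^2},\qquad\Lambda_a^*(\epsilon/17)\ge\frac{Z(\gamma_\epsilon)}{C\epsilon}.$$

**Corollary 2.** *Consider the Euclidean class with $p=\infty$. There is a constant $c'$ with $\Lambda_a^*(c'\epsilon)=o(\Lambda_p^*(\epsilon))$ if and only if $\rho_0$ is not bounded away from zero. If $\mathbb P(\rho_0\le\gamma)=(16\gamma)^\alpha$ for $\gamma\le1/16$, then*
$$\Lambda_p^*(\epsilon)=\Theta(\epsilon^{-1-2/\alpha}),\qquad\Lambda_a^*(\epsilon)=\begin{cases}\Theta(\epsilon^{-2/\alpha}),&0<\alpha<2,\\ \Theta(\epsilon^{-1}\ln(1/\epsilon)),&\alpha=2,\\ \Theta(\epsilon^{-1}),&\alpha>2.\end{cases}$$

Indeed, if $\gamma_\epsilon\to0$, then $\gamma_\epsilon^2Z(\gamma_\epsilon)\to0$ by dominated convergence. Otherwise both label complexities are $\Theta(1/\epsilon)$. The displayed rates follow by computing $Z$.

The algorithm rests on a simple balance. A mistake made with confidence $s$ allows an update that makes progress $s^2$. It therefore suffices to check such a prediction with probability proportional to $1/s^2$. The rule in [6] decays as $1/s$. We also make small updates on correct predictions, which keep the algorithm's margins from falling far below those of the target.

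Let $\Phi(z)=\frac12\|z\|_2^2$ for the Euclidean class. For the sparse class, let $\Phi(z)=\frac12\|z\|_r^2$ with $r=2+\ln p$. The latter is $(r-1)$-smooth with respect to $\|\cdot\|_r$ [7], and $\|x\|_r\le e$ on $\mathcal X$. So in both cases, for $f^*=\langle w^*,\cdot\rangle$, all $x\in\mathcal X$ and all real $\tau$,
$$\Phi(z+\tau x)\le\Phi(z)+\tau\langle\nabla\Phi(z),x\rangle+\kappa\tau^2/2,\qquad\Phi(z)-\langle w^*,z\rangle\ge-1/2.\tag{5}$$

> **Algorithm 2:** $ActivePerceptron(\gamma,\lambda)$, where $\gamma>0$ and $0\le\lambda\le1$
>
> 0. Let $z=0$.
> 1. For each example $x$, let $s=\langle\nabla\Phi(z),x\rangle$ and predict $\operatorname{sign}(s)$.
> 2. With probability $q(s)=\min\{1,\gamma^2/s^2\}$, request its label $y$, let $u=ys$, and add $\tau yx/\kappa$ to $z$, where
> $$\tau=|u|\ \text{ if }u<-\gamma,\qquad\tau=\gamma\ \text{ if }|u|\le\gamma,\qquad\tau=\lambda\gamma^2/u\ \text{ if }u>\gamma.$$

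**Lemma 5.** *On any sequence of examples with target margins $\rho_1,\dots,\rho_t$, let $M$ be the number of mistakes of Algorithm 2 and $Q$ its number of label requests. Then*
$$\max\{\mathbb EM,\ \lambda\,\mathbb EQ\}\le\frac\kappa{\gamma^2}+\sum_{i=1}^t\Big(4\cdot\mathbb 1[\rho_i<2\gamma]+16\lambda q(\rho_i)\Big).$$

*Proof.* By (5), an update in round $i$ decreases $\Phi(z)-\langle w^*,z\rangle$ by at least $G/(2\kappa)$, where $G=2\tau(\rho_i-u)-\tau^2$. So the sum of $G$ over the rounds with a request is at most $\kappa$. Define $u$, $\tau$ and $G$ in every round, whether or not the label is requested. We claim that
$$q(u)G/\gamma^2\ge\max\{\mathbb 1[u\le0],\ \lambda q(u)\}-4\cdot\mathbb 1[\rho_i<2\gamma]-16\lambda q(\rho_i).$$
There are three cases.

- If $u<-\gamma$, then $G\ge u^2$, so the left side is at least $1$.
- If $|u|\le\gamma$, then $q(u)=1$ and $G\ge2\gamma\rho_i-3\gamma^2\ge\gamma^2(1-4\cdot\mathbb 1[\rho_i<2\gamma])$.
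- If $u>\gamma$, then $G\ge\lambda\gamma^2(2\rho_i/u-3)\ge\lambda\gamma^2(1-4\cdot\mathbb 1[\rho_i<2u])$. Moreover, $\rho_i<2u$ implies $q(u)\le4q(\rho_i)$.

This proves the claim. The label is requested with conditional probability $q(u)$, so summing over rounds and taking expectations gives the lemma. ∎

*Proof of the upper bounds in Theorem 3.* Run Algorithm 2 on $t$ i.i.d. examples, and return the classifier used in a uniformly random round. Its expected error is $\mathbb EM/t$. With $\lambda=0$ and $\gamma=\gamma_\epsilon/2$, this is at most $4\kappa/(\gamma_\epsilon^2t)+4\epsilon$. A passive algorithm can simulate the run, which proves the passive bound.

For the active bound, put $\bar Z=Z(\gamma_\epsilon/2)$, so that $1\le\bar Z\le4Z(\gamma_\epsilon)$. For $\delta\in[\epsilon,1]$, take
$$\gamma^2=\max\{\gamma_\epsilon^2/4,\ \delta/\bar Z\},\qquad\lambda=\frac\delta{\gamma^2\bar Z},\qquad t=\Big\lceil\frac\kappa{\gamma^2\delta}\Big\rceil.$$
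Then $\lambda\le1$ and $\mathbb Eq(\rho)\le\gamma^2\bar Z$, so $\lambda\mathbb Eq(\rho)\le\delta$. Also $\mathbb P(\rho<2\gamma)\le4\delta$. If $\gamma=\gamma_\epsilon/2$, this probability is at most $\epsilon$. Otherwise $\lambda=1$, and it is at most $4\mathbb Eq(\rho)$.

The right side of Lemma 5 thus has expectation at most $33t\delta$. So the run has expected error at most $33\delta$, and $\mathbb EQ\le66\kappa\bar Z/\delta$.

To enforce a fixed budget, make an independent run for each $\delta=2^j\epsilon\le1$, $j\ge0$. Abort a run if it would exceed $264\kappa\bar Z/\delta$ requests, which happens with probability at most $1/4$. Return the output of the completed run with the least $j$, or a constant classifier if all are aborted. The last event has probability at most $\epsilon$. The total number of requests is at most $528\kappa\bar Z/\epsilon$, and the expected error is at most
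$$\sum_{j\ge0}4^{-j}\cdot33\cdot2^j\epsilon+\epsilon=67\epsilon.$$
The lengths of the runs sum to $O(\kappa/(\epsilon\gamma_\epsilon^2))$. ∎

For the lower bounds, we hide one positive point in each of many groups, as in the familiar hard instances for active learning [see 12]. The norm of the target is shared among the margin scales so that a label request is about equally useful at every scale.

**Lemma 6.** *Let $0<\gamma\le1/16$, $0<\epsilon\le\mathbb P(\rho_0\le\gamma)$ and $p\ge1/(\epsilon\gamma^2)$. For either linear class, consider the problems that have margins at least $\rho_0$ and satisfy $\rho\ge\gamma$ almost surely. Every active algorithm with budget $n\le Z(\gamma)/(2048\epsilon)$ has expected error at least $\epsilon/16$ on one of them. The same holds for every passive algorithm with $n\le1/(256\epsilon\gamma^2)$.*

*Proof.* *Groups.* Suppose the support of $\mathcal D$ contains disjoint groups $G$. Each consists of $b_G\ge2$ points of mass $\omega_G$, exactly one of which is positive. Choose the positive points uniformly and independently. Let $N_G$ be the number of distinct points of $G$ whose labels the algorithm sees.

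The positive point is among the first $\lfloor b_G/4\rfloor$ points seen in $G$ with probability at most $1/4$. If it is not, and $N_G\le b_G/4$, then it is conditionally uniform over at least two unseen points. In that case any classifier makes at least one mistake in $G$ in conditional expectation. By Markov's inequality,
$$\mathbb E\,er\ge\sum_G\omega_G\Big(\frac34-\frac{4\,\mathbb EN_G}{b_G}\Big).\tag{6}$$

*Embedding.* Suppose $N$ points are assigned margins $s(i)\le1/8$, and the set $S$ of positive points always satisfies
$$\sum_{i\in S}s(i)^2\le7/192.\tag{7}$$
Let $v_i=2s(i)\mathbb 1[i\in S]$, so that $\|v\|_2^2\le7/48$.

For the Euclidean class, take $x_i=(2s(i),e_i/2)$ and $w^*=(-1/2,2v)$, where $e_i$ is the $i$th basis vector. Then $\|w^*\|_2^2\le5/6$.

For the sparse class, let $H$ be a Hadamard matrix of order $N'\in[N,2N)$, with rows $H_i$, and pad $v$ with zeros. Take $x_i=(2s(i),H_i)$ and $w^*=(-1/2,H^\top v/N')$. By Cauchy–Schwarz, $\|w^*\|_1\le1/2+\|v\|_2\le1$.

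In both cases the $x_i$ lie in $\mathcal X$ and do not depend on $S$, and at most $2N$ coordinates are used. Moreover $\langle w^*,x_i\rangle=v_i-s(i)$, which has the required sign and magnitude.

*Active algorithms.* Round $\max\{\rho_0,\gamma\}$ up to the nearest value $s_j=2^j\gamma$, $j\ge0$. Let $M_j$ be the probability of the value $s_j$, and keep only the indices with $M_j>0$. Then $s_j\le1/8$ and $M_0\ge\epsilon$. Define
$$Z'=\sum_j\frac{M_j}{s_j^2},\qquad a_j=\frac{M_j}{s_j^2Z'},\qquad k_j=\Big\lceil\frac{a_j}{64s_j^2}\Big\rceil,\qquad b_j=2\Big\lceil\frac{s_j^2Z'}\epsilon\Big\rceil.$$
We have $Z(\gamma)/4\le Z'\le Z(\gamma)$ and $\sum_ja_j=1$. Since $s_j^2Z'\ge M_0\ge\epsilon$, we also have $2s_j^2Z'/\epsilon\le b_j\le4s_j^2Z'/\epsilon$.

At scale $j$, use $k_j$ groups of $b_j$ points, each point with margin $s_j$ and mass $\omega_j=M_j/(k_jb_j)$. The margin then has the rounded distribution, as required. Condition (7) holds because $\sum_jk_js_j^2\le1/64+1/48$. The same sum shows that $2N\le Z'/\epsilon\le p$.

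The definitions give $a_j\epsilon/4\le k_j\omega_j\le a_j\epsilon/2$. Hence $\omega_j\le32\epsilon s_j^2$ and $\omega_j/b_j\le16\epsilon^2/Z'$. Since $\sum_GN_G\le n\le Z'/(512\epsilon)$, inequality (6) yields
$$\mathbb E\,er\ge\frac{3\epsilon}{16}-\frac{64\epsilon^2n}{Z'}\ge\frac\epsilon{16}.$$

*Passive algorithms.* Use $k=\lceil1/(64\gamma^2)\rceil$ groups of two points, all of margin $\gamma$, with total mass $\epsilon$ spread equally. Put the remaining mass on one negative point of margin $1/16$. The margin requirement, condition (7) and the dimension bound all hold. Here $\mathbb EN_G\le n\epsilon/k\le1/4$, so (6) gives $\mathbb E\,er\ge\epsilon/8$.

In each construction, some target attains at least the average error. ∎

Taking $\gamma=\gamma_\epsilon$ completes the proof of Theorem 3.

Lemma 6 also shows that the form of Theorem 1 cannot be improved. Consider the Euclidean class with $p=\infty$. Take any $\rho_0$, $\epsilon$ and $m$ such that $\gamma=(\epsilon m)^{-1/2}\le1/16$ and $\mathbb P(\rho_0\le\gamma)\ge17c\epsilon$, and apply the lemma with $17c\epsilon$ in place of $\epsilon$. By Lemma 5 with parameters $(\gamma/2,0)$, a single passive algorithm has $\Lambda_p(\epsilon)\le\lceil4m\rceil$ on all the resulting problems. On one of them, any given active algorithm has
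$$\Lambda_a(c\epsilon)\ge\frac1C\,\mathbb E\min\Big\{m,\frac1{\epsilon\rho_0^2}\Big\}.$$
In this range, Theorem 1 is therefore optimal up to its logarithmic factor, among bounds stated in terms of the passive label complexity and the margin distribution.

## Open Problems

The subroutine $Peel$ calls the passive algorithm exponentially many times, whereas Algorithm 2 is efficient but does not compete with an arbitrary passive algorithm. It would be useful to know which stability properties of $\mathcal A_p$ allow the guarantee of Theorem 1 with polynomially many calls. A second question is whether the logarithmic factor in Theorem 1 can be removed, and whether Algorithm 2 can adapt to an unknown margin distribution at only a constant cost. Finally, all of our arguments assume correct labels. With noise, a confident mistake no longer refutes a score, and we do not know how much of the gap between the quantile and the mean of $1/\rho^2$ survives.

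## References

[1] Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, **44**(4).

[2] Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

[3] Balcan, M.-F., Broder, A., and Zhang, T. (2007). Margin based active learning. In *Proceedings of the 20th Conference on Learning Theory*.

[4] Balcan, M.-F., Hanneke, S., and Wortman, J. (2008). The true sample complexity of active learning. In *Proceedings of the 21st Conference on Learning Theory*.

[5] Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, **44**(2).

[6] Cesa-Bianchi, N., Gentile, C., and Zaniboni, L. (2006). Worst-case analysis of selective sampling for linear classification. *Journal of Machine Learning Research*, **7**.

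[7] Gentile, C. (2003). The robustness of the $p$-norm algorithms. *Machine Learning*, **53**(3).

[8] Gonen, A., Sabato, S., and Shalev-Shwartz, S. (2013). Efficient active learning of halfspaces: an aggressive approach. *Journal of Machine Learning Research*, **14**.

[9] Hanneke, S. Activized learning: transforming passive to active with improved label complexity. Extended abstract.

[10] Hanneke, S. (2012). Activized learning: transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, **13**, 1469–1587.

[11] Hanneke, S., Karbasi, A., Moran, S., and Velegkas, G. (2024). Universal rates for active learning. In *Advances in Neural Information Processing Systems 37*.

[12] Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, **16**.

[13] Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. In *Proceedings of the 35th Conference on Learning Theory*.

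[14] Kpotufe, S., Yuan, G., and Zhao, Y. (2021). Nuances in margin conditions determine gains in active learning. arXiv:2110.08418.

[15] Sharma, D. (2026). When can unlabeled data pools replace membership queries? arXiv:2610.41001.

[16] Urner, R., Wulff, S., and Ben-David, S. (2013). PLAL: cluster-based active learning. In *Proceedings of the 26th Conference on Learning Theory*.

[17] Zhang, C. (2018). Efficient active learning of sparse halfspaces. In *Proceedings of the 31st Conference on Learning Theory*.

[18] Zhang, C. and Chaudhuri, K. (2014). Beyond disagreement-based agnostic active learning. In *Advances in Neural Information Processing Systems 27*.
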